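# Which moments can be dropped in advance? Structural redundancy in GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment selection procedures use the data to remove valid but redundant moments. This paper asks when a moment is redundant at every distribution in the model, so that no data are needed to remove it. We consider i.i.d. observations and finitely many moments that are smooth in the parameter. We also impose a support condition, which holds, for example, when the moments are analytic functions of data with a positive density on a connected open set. Under these conditions, if one moment can be dropped in advance, then the optimal GMM weights do not depend on the distribution and all overidentifying restrictions are redundant. This happens at every parameter value near the truth if and only if the moments are locally a recombination of $h(Z)/(1+c(\theta)'h(Z))$, the Euler equations of an investor with logarithmic utility. We also characterize the parameters that are orthogonal at every distribution. Examples show that the classification can fail without the support condition.

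*JEL classification:* C13, C14, C36

*Keywords:* Adaptivity; Efficiency; GMM; Moment selection; Redundant moments

## 1. Introduction

A valid moment condition need not improve the efficiency of the generalized method of moments (GMM). Cheng and Liao (2015) measure the contribution of a candidate moment $\ell$ by
$$\mu_\ell=\rho_{\max}(V_S-V_{S+\ell}),$$
the largest eigenvalue of the variance reduction from adding $\ell$ to a conservative set $S$. Their penalized estimator removes the moments with $\mu_\ell=0$. Because $\mu_\ell$ depends on the unknown distribution, it has to be estimated. A natural prior question is for which models $\mu_\ell$ vanishes identically. In such a model the moment can be discarded without a pretest and without any loss of first-order efficiency. We call this *structural redundancy*.

This paper answers the question for i.i.d. data and any finite collection of moments that are smooth in the parameter, under a support condition (Assumption 3.1). The condition covers analytic moments of data with a positive density on a connected open set, as well as many instrumental variable (IV) models with discrete instruments. There are three results.

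1. Structural redundancy is all or nothing. If one moment, or one linear combination, can be dropped, then a known just-identified system is efficient at every distribution.
2. Structural redundancy holds at all parameter values near the truth exactly when the moments locally have the form $M(\theta)h(Z)/(1+c(\theta)'h(Z))$.
3. Two blocks of parameters can be orthogonal at every distribution only if the optimal weights for one block are free of the distribution.

The second result resembles the Darmois–Koopman–Pitman theorem (Koopman, 1936), in that a reduction without loss of information forces a functional form.

Our paper builds on the study of redundant moments. Breusch et al. (1999) give necessary and sufficient conditions for redundancy at a given distribution, and Qian (2002) does so for a subvector of parameters. These conditions have been analyzed in particular models, including panels (Im et al., 1999), seemingly unrelated regressions (Qian, 2008) and local projections (Guo et al., 2026). Hall et al. (2007) and Cheng and Liao (2015) turn them into selection procedures. We instead treat the redundancy condition as an equation in the moment function, required to hold at all distributions, and solve it. To our knowledge this equation has not been solved before.

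The paper also relates to work on restrictions that leave an efficiency bound unchanged. A well-known instance is knowledge of the propensity score for the average treatment effect (Hahn, 1998). Guo et al. (2023) characterize the variables that are uninformative at every law of a causal graphical model. Chen and Santos (2018) show that local overidentification matters for the efficient estimation of *some* functional, whereas our question concerns the given parameter.

The main technical step shows that the determinant of the moment variance matrix is an irreducible polynomial on the model. One of our three cases reduces to the known irreducibility of configuration polynomials of connected matroids (Denham et al., 2021, Proposition 3.8). In the other two, the conclusion would follow from Eisenbud (1988) if no product of two linear combinations of moments were again such a combination. Polynomial moments often violate that requirement, and our proof controls the violations.

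Section 2 defines structural redundancy. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs of the results in Section 3 are in the Appendix. Throughout, $e_\ell$ is the $\ell$th unit vector, $\partial_i=\partial/\partial\theta_i$, and $\operatorname{adj}$ is the adjugate matrix. Expectations without a subscript, and the term "almost surely" (a.s.), refer to the true distribution $P_o$.

## 2. Structural redundancy

### 2.1. Two notions of redundancy

The observations $Z_1,\dots,Z_n$ are i.i.d. The vector $g(Z,\theta)\in\mathbb R^k$ collects a fixed set of valid moments for $\theta\in\mathbb R^d$, with $k>d$.

**Assumption 2.1.** (i) $g(Z,\cdot)$ is a.s. continuously differentiable on a ball $\Theta$ centered at $\theta_o$;

(ii) $\mathbb E\sup_{\Theta}(\|g\|^2+\|\partial g/\partial\theta'\|)<\infty$;

(iii) at $\theta_o$, $\mathbb E[g]=0$, $\mathbb E[gg']$ is nonsingular, and $\mathbb E[\partial g/\partial\theta']$ has rank $d$.

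Let $\mathcal M_\theta$ be the set of distributions $P$ such that $\mathbb E_P[g(Z,\theta)]=0$ and $dP/dP_o$ is bounded and bounded away from zero. We give it the topology of uniform convergence of densities. For $P\in\mathcal M_\theta$, define
$$\Omega=\mathbb E_P[gg'],\qquad \Gamma=\mathbb E_P[\partial g/\partial\theta'],\qquad \Lambda(P,\theta)=\Omega^{-1}\Gamma. \tag{2.1}$$
We shrink $\Theta$ whenever needed. In particular, we may assume that $\mathcal M_\theta$ is nonempty and $\Omega$ is nonsingular (see Appendix B).

The matrix $\Lambda$ contains the optimal weights: efficient GMM uses the $d$ combinations $\Lambda'g$. By the partitioned inverse formula, deleting moment $\ell$ lowers the information $\Gamma'\Omega^{-1}\Gamma$ by
$$\frac{\Lambda'e_\ell e_\ell'\Lambda}{e_\ell'\Omega^{-1}e_\ell}. \tag{2.2}$$
Thus moment $\ell$ is redundant given the others at $P$ if and only if $e_\ell'\Lambda=0$, which is the condition of Breusch et al. (1999). When $g$ consists of $S$ and $\ell$, it says that $\mu_\ell=0$.

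**Definition 2.1.** The moments have *structural redundancy* at $\theta$ if there is an $x\neq0$ such that $x'\Lambda(P,\theta)=0$ for all $P\in\mathcal M_\theta$. If $x=e_\ell$, moment $\ell$ is *structurally redundant*.

A general $x$ allows the moments to be recombined before one is dropped. The vector $x$ may depend on $\theta$, but not on $P$.

### 2.2. Logarithmic systems

**Definition 2.2.** The moments form a *logarithmic system* near $\theta_o$ if a.s., for all $\theta$ in a neighborhood of $\theta_o$,
$$g(Z,\theta)=M(\theta)\,\frac{h(Z)}{1+c(\theta)'h(Z)}. \tag{2.3}$$
Here $h(Z)\in\mathbb R^k$ does not depend on $\theta$, the denominator is positive, $M(\theta)$ is invertible, and $M$ and $c$ are continuously differentiable.

If $h$ is a vector of excess returns, (2.3) gives the Euler equations of a log-utility investor who holds the portfolio $c(\theta)$; see Long (1990) and Brandt (1999).

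The model also has a mixture form. Since $1/(1+c'h)=1-c'M^{-1}g$, the moment conditions hold at $\theta$ if and only if
$$dP=(1+c(\theta)'h)\,dQ\quad\text{for a probability measure $Q$ with }\mathbb E_Q[h]=0.$$
Finite mixtures with an unknown baseline and known likelihood ratios are of this kind (compare Anderson, 1979). The score for $\theta$ does not involve $Q$, so it is not surprising that these models have redundant moments. The substance of this paper is the converse.

## 3. Main results

### 3.1. Irreducibility of the variance determinant

Let $\mathcal Y\subset\mathbb R^k$ be the support of $g(Z,\theta)$ under $P_o$.

**Assumption 3.1.** At the given $\theta$, at least one of the following holds:

(i) $Z$ has a positive Lebesgue density on a connected open set of probability one, and $g(\cdot,\theta)$ is real analytic on that set;

(ii) $\Pr(r'g(Z,\theta)=0)=0$ for every $r\neq0$, and $\mathcal Y$ is not contained in an algebraic curve;

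(iii) for a dense set of $y\in\mathcal Y$ there is a $t\notin\{0,1\}$ with $ty\in\mathcal Y$, and $\mathcal Y$ is not contained in the union of two complementary proper subspaces.

Condition (i) allows scalar data. Condition (ii) needs neither analyticity nor connectedness, and its second half holds if $\mathcal Y$ contains a piece of a surface.

Condition (iii) is designed for moments $g=W\rho$, where $\rho$ is a scalar residual that is continuously distributed given the instruments $W$. It then holds unless the support of $W$ splits between two complementary subspaces, as it does for saturated dummies. Remark 3.4 treats that case.

For $P\in\mathcal M_\theta$, let
$$\mathcal U=\{u \text{ bounded}:\mathbb E_P[ug]=0\},\qquad \mathcal L=\{\mathbb E_P[ugg']:u\in\mathcal U\}. \tag{3.1}$$
The space $\mathcal L$ is the linear span of the variance matrices that occur in the model. It can be much smaller than the space of all symmetric matrices, because identities among the moments tie the entries of $\Omega$ together.

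**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, the restriction of the determinant to $\mathcal L$ is irreducible over $\mathbb C$.*

The weights $\Lambda=\operatorname{adj}(\Omega)\Gamma/\det\Omega$ are rational functions of $P$. Lemma 3.1 prevents the denominator from cancelling partially, and this drives the results below.

### 3.2. Classification

**Theorem 3.2.** *Suppose Assumption 2.1 holds and Assumption 3.1 holds at $\theta$. The following are equivalent:*

(a) *the moments have structural redundancy at $\theta$;*

(b) *for some $x\ne0$, $x'\Lambda(P,\theta)=0$ on a nonempty open subset of $\mathcal M_\theta$;*

(c) *$\Lambda(P,\theta)$ is the same for all $P\in\mathcal M_\theta$;*

(d) *for each $i\le d$ there are a nonrandom matrix $K_i$ and vector $\lambda_i$ such that*
$$\partial_i g=K_i g+(\lambda_i'g)\,g\quad\text{a.s.} \tag{3.2}$$

*In that case $\lambda_i$ is the $i$th column of $\Lambda$.*

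**Remark 3.1.** By (c), one structurally redundant moment forces all $k-d$ overidentifying restrictions to be redundant, since the known system $\Lambda'g$ is efficient at every distribution. Condition (d) involves no expectations and can be checked by differentiating $g$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds and Assumption 3.1 holds at every $\theta$ near $\theta_o$. The moments have structural redundancy at every $\theta$ in some neighborhood of $\theta_o$ if and only if they form a logarithmic system near $\theta_o$. In that case*
$$\Lambda(P,\theta)=-\,[M(\theta)']^{-1}\,\partial c(\theta)/\partial\theta', \tag{3.3}$$
*and moment $\ell$ is structurally redundant at $\theta$ if and only if row $\ell$ of this matrix is zero.*

**Remark 3.2.** In a logarithmic system, the redundant moments do not affect the empirical likelihood estimator even in finite samples. The substitution $p_j=(1+c(\theta)'h(Z_j))q_j$ turns its constraints into $\sum_jq_j=1$ and $\sum_jq_jh(Z_j)=0$, which are free of $\theta$. Whenever these constraints have a positive solution, the profile log likelihood is $\sum_j\log(1+c(\theta)'h(Z_j))$ plus a constant.

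**Corollary 3.4.** *Suppose Assumptions 2.1 and 3.1 hold at $\theta_o$ and (3.2) fails there for some $i$. Then, on an open dense subset of $\mathcal M_{\theta_o}$, every moment is relevant given all the others.*

**Remark 3.3.** Redundancy is often derived from auxiliary assumptions, such as homoskedasticity. Suppose these are finitely many moment conditions without new parameters, and that the enlarged system satisfies the hypotheses of Corollary 3.4. Then each auxiliary condition is relevant at a generic distribution of the enlarged model. So is the original "redundant" moment, once the auxiliary conditions are used in estimation.

**Remark 3.4.** Suppose only the first half of Assumption 3.1(iii) holds. After a linear recombination, $g=(g^1,\dots,g^m)$, where a.s. at most one block is nonzero and no block splits further. Theorem 3.2 then holds block by block: if $x'\Lambda=0$ on $\mathcal M_\theta$, the weights of block $a$ are free of $P$ whenever $x^a\neq0$.

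### 3.3. Orthogonal parameters

Divide the coordinates of $\theta$ into two blocks, with Jacobians $\Gamma_1$ and $\Gamma_2$. Knowing one block does not improve the efficiency bound for the other if and only if $\Gamma_1'\Omega^{-1}\Gamma_2=0$. This is the GMM form of the condition for adaptation in Stein (1956).

**Theorem 3.5.** *Suppose Assumption 2.1 holds and Assumption 3.1 holds at $\theta$. Then $\Gamma_1'\Omega^{-1}\Gamma_2=0$ for all $P\in\mathcal M_\theta$ if and only if, after possibly interchanging the blocks:*

(a) *(3.2) holds for every coordinate $i$ of the first block; and*

(b) *for every such $i$ and every coordinate $j$ of the second block, $\lambda_i'\partial_jg$ is a.s. a fixed linear combination of the components of $g$.*

## 4. Examples

### 4.1. Euler equations

Let $R\in\mathbb R^k$ be excess returns with a positive density on a bounded connected open set, on which $1+\theta R_1$ is bounded away from zero. An investor with relative risk aversion $\gamma>0$ holds a share $\theta$ of asset 1 and none of the other risky assets. The moments are
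$$g=R\,(1+\theta R_1)^{-\gamma},$$
and Assumption 3.1(i) holds.

If $\gamma=1$, the system is logarithmic and $\Lambda=-e_1$. The equations for assets $2,\dots,k$ are redundant at every distribution, although in general they have nonzero Jacobians and are correlated with the first equation.

For general $\gamma$ we have $\partial_\theta g=-\gamma R_1(1+\theta R_1)^{-1}g$. Equation (3.2) then makes $g$ a.s. an eigenvector of $K$. Hyperplanes have probability zero, so $K=\alpha I$ and
$$-\gamma R_1(1+\theta R_1)^{-1}=\alpha+\lambda'R\,(1+\theta R_1)^{-\gamma}.$$
Only the first entry of $\lambda$ can be nonzero. Analytic continuation to $R_1=0$ gives $\alpha=0$, so $(1+\theta R_1)^{\gamma-1}$ is constant. Hence, if $\gamma\neq1$ and $\theta_o\neq0$, all $k$ equations are generically relevant.

### 4.2. A linear IV model

Let $g=W(Y-X\theta)$ and $u=Y-X\theta_o$. At $\theta_o$, (3.2) would make $WX$ a function of $Wu$, which fails in any ordinary IV design. The statement $\mu_\ell=0$ is then a restriction on the distribution, and this restriction can itself be informative about $\theta$.

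To illustrate, let $X=1+\kappa Wu+\varepsilon$. Here $W=\pm1$ with equal probabilities, $u$ and $\varepsilon$ are standard normal, and all three are independent. Take the constant as the conservative instrument and $W$ as the candidate. Then $W$ is redundant, and GMM has asymptotic variance 1 with or without it. Redundancy means that
$$F\equiv\mathbb E[WX]-\mathbb E[Wu^2]\,\mathbb E[X]/\mathbb E[u^2]=0 .$$

The estimator $\dot\theta=\bar Y/\bar X$ has influence function $u$. The sample analog $\hat F$, computed with residuals from $\dot\theta$, has influence function
$$WX-Wu^2+2\kappa u=3\kappa u+W(1+\varepsilon-u^2).$$
This has variance $9\kappa^2+3$ and covariance $3\kappa$ with $u$. Using $\hat F$ as a control variate for $\dot\theta$ therefore gives asymptotic variance $1/(1+3\kappa^2)$.

An oracle who knows which moments are redundant can thus do arbitrarily better than GMM on the valid and relevant moments. The idea is related to the use of zero-Jacobian restrictions as additional moments in Lee and Liao (2018).

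### 4.3. Failures without the support condition

*A split support.* Let $D$ be binary, let $X$ be continuously distributed, and let $g=(D(X-\theta),(1-D)W)'$. The second moment is free of $\theta$ and uncorrelated with the first, so it is structurally redundant. The first weight, $-1/\mathrm{Var}_P(X\mid D=1)$, varies with $P$.

*A disconnected curve.* Let $y(z,\theta)$ solve $\partial_\theta y=y/(1-y)$ with $y(z,0)=z$, and put
$$g=\big(y/(1-y),\ y\big)'.$$
At $\theta_o=0$, masses $4/9,4/9,1/9$ on the points $-1,1/2,2$ give $\mathbb E[g]=0$ and $\mathbb E[\partial_\theta g_1]=3/2$. Spread these masses over short intervals and adjust them slightly to keep $\mathbb E[g]=0$. The moments are then analytic and $Z$ has a density.

Since $g_1g_2=g_1-g_2$ and $\partial_\theta g_2=g_1$, the second moment is structurally redundant at every $\theta$ near zero. However, $\partial_\theta g_1=y/(1-y)^3$ has a triple pole and is not a quadratic polynomial in $g$, so (3.2) fails. Thus connectedness cannot be omitted from Assumption 3.1(i), and curves cannot be allowed in (ii).

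## 5. Conclusion

For i.i.d. data, under our smoothness and support conditions, a moment can be dropped in advance at all parameter values near the truth only in a logarithmic system. At a parameter value where (3.2) fails, redundancy occurs only on a nowhere dense set of distributions. Removing a moment then requires either evidence from the data or a further assumption.

The results concern redundancy for the whole parameter vector and finitely many restrictions. They do not classify redundancy for a subvector, or cover infinitely many restrictions or dependent observations.

## Appendix A. Proof of Lemma 3.1

A linear functional that vanishes on the kernel of $u\mapsto\mathbb E_P[ug]$ factors through this map. Hence, for integrable $\phi$,
$$\mathbb E_P[u\phi]=0\ \text{ for all }u\in\mathcal U\iff \phi \text{ is a.s. a linear combination of the components of } g. \tag{A.1}$$
Identify $r\in\mathbb C^k$ with the linear form $r(y)=r'y$. Let $X\subset\mathbb C^k$ be the Zariski closure of $\mathcal Y$. By (A.1), a quadratic form annihilates $\mathcal L$ if and only if it agrees on $X$ with a linear form. That linear form is unique because $\Omega$ is nonsingular.

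**Step 1: case (iii).** Suppose a quadratic form $q$ equals a linear form $h$ on $\mathcal Y$. Evaluating at $y$ and $ty$ gives $(t^2-t)h(y)=0$ on a dense set, so $h=0$. Therefore $\mathcal L=\operatorname{span}\{yy':y\in\mathcal Y\}$.

Choose finitely many $y_i\in\mathcal Y$ whose outer products span $\mathcal L$. By the Cauchy–Binet formula,
$$\det\Big(\sum_ip_iy_iy_i'\Big)=\sum_{|J|=k}\det(y_J)^2\prod_{i\in J}p_i .$$
This has degree at most one in each $p_i$. If it has factors of degrees $a$ and $k-a$, with $0<a<k$, they involve disjoint sets of variables. Let $I$ index the variables of the first factor.

Every basis chosen from the $y_i$ then has exactly $a$ members in $I$. Independent sets extend to bases, so the vectors in $I$ span a space $V_1$ of dimension $a$. The others span a complement $V_2$. All matrices in $\mathcal L$ are block diagonal for this decomposition, including $yy'$ for each $y\in\mathcal Y$. Hence $\mathcal Y\subset V_1\cup V_2$, a contradiction.

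**Step 2: reduction of cases (i) and (ii) to a dimension bound.** Under (i), a nonzero analytic function vanishes only on a null set. Hence hyperplanes through the origin have probability zero and $X$ is irreducible. Also, $\mathcal Y$ is connected.

In both cases, each irreducible component of $X$ has positive probability, since it contains a point of $\mathcal Y$ outside the other components. Each component therefore spans $\mathbb C^k$. Using $\mathbb E_P[g]=0$, we also have, for linear forms $r\neq0$ and $f$ and a constant $a$,
$$r\cdot(a+f)=0\text{ on }X\ \Longrightarrow\ a=0,\ f=0. \tag{A.2}$$

Define
$$W(r)=\{f:\ rf\text{ agrees on }X\text{ with a linear form}\},\qquad \Sigma_j=\{[r]\in\mathbb P^{k-1}:\dim W(r)\ge j\}.$$
The space $W(r)$ is the annihilator of the image of $\Omega\mapsto\Omega r$ on the complexification $\mathcal L_{\mathbb C}$. This map thus has rank $k-\dim W(r)$, and $\Sigma_j$ is a projective algebraic set. Steps 3 to 5 prove
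$$\Sigma_{k-1}=\varnothing,\qquad \dim\Sigma_j\le k-2-j\quad(1\le j\le k-2). \tag{A.3}$$

Assume (A.3) for now. Let $N=\dim\mathcal L$ and $\mathcal I=\{(\Omega,[r])\in\mathcal L_{\mathbb C}\times\mathbb P^{k-1}:\Omega r=0\}$. Over the complement of $\Sigma_1$, $\mathcal I$ is a vector bundle, irreducible of dimension $N-1$. Over $\Sigma_j\setminus\Sigma_{j+1}$ it has dimension at most
$$(k-2-j)+(N-k+j)=N-2.$$
The hypersurface $\{\det=0\}$ is the projection of $\mathcal I$ and has pure dimension $N-1$. It is therefore the closure of the image of the bundle, and so is irreducible. Thus $\det$ is a power of an irreducible polynomial.

The matrices of corank at least two have positive-dimensional fibers in $\mathcal I$, so they form a set of dimension at most $N-2$. Let $\Omega_0\in\mathcal L$ be positive definite. We can choose a real $\Omega_1\in\mathcal L$ such that the complex line $\Omega_1-t\Omega_0$ avoids this set. By simultaneous diagonalization, each root of $\det(\Omega_1-t\Omega_0)$ has multiplicity equal to the corank there, which is one. The power is therefore one.

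**Step 3: consequences of a failure of (A.3).**

(F1) Suppose $[r]\in\Sigma_{k-1}$. Take $W\subset W(r)$ of dimension $k-1$, and write $rf=h_f$ on $X$ for $f\in W$. For each $t\in\mathbb C$, the map $f\mapsto tf-h_f$ is injective by (A.2). A point $y\in X$ with $r(y)=t$ is annihilated by all these forms, so it lies on a line through the origin determined by $t$. If $t\neq0$, this line contains at most one point with $r(y)=t$. Hence $r$ is injective on $X\setminus\{r=0\}$.

(F2) Suppose $1\le j\le k-2$ and $\dim\Sigma_j\ge m\equiv k-1-j$. Take any linearly independent $y_1,\dots,y_m\in X$, and let $U$ be the space of linear forms vanishing at them. Since $\dim\mathbb P(U)=j$, the space $\mathbb P(U)$ meets $\Sigma_j$ at some $[r]$. Take $W\subset W(r)$ of dimension $j$. The products $r(a+f)$, with $a\in\mathbb C$ and $f\in W$, are linear forms on $X$ that vanish at the $y_i$. By (A.2) they span a space of dimension $j+1$. Hence
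$$U=r\,(\mathbb C+W)\quad\text{on }X. \tag{A.4}$$

**Step 4: $X$ has a component $X_1$ of dimension at least two.** Then (F1) is impossible.

Suppose $y$ belongs to the tangent space $T_yX_1$ at every smooth point $y$. Differentiating an identity $rf=h$ in the direction $y$ gives $2rf=h$, so $rf=0$ on $X_1$. As $X_1$ is irreducible and spans $\mathbb C^k$, we get $f=0$. Thus $\Sigma_1$ is empty and (A.3) holds.

Otherwise, suppose (F2) occurs. Choose a smooth point $y_1\in X_1$ and $v_1,v_2\in T_{y_1}X_1$ such that $y_1,v_1,v_2$ are independent. Since $m+2\le k$, we can add $y_2,\dots,y_m\in X_1$ while keeping independence. The restrictions of the forms in $U$ to $\operatorname{span}(v_1,v_2)$ then fill a two-dimensional space.

On the other hand, $r(y_1)=0$. Differentiating (A.4) at $y_1$ shows that each form in $U$ restricts to $(a+f(y_1))\,r$, a multiple of a single form. This is a contradiction.

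**Step 5: $X$ is a curve.** This occurs only under (i), so $X$ is irreducible and $\mathcal Y$ is connected. Let $\mathcal C$ be the smooth projective model of $X$. Regard the linear forms as a $k$-dimensional space $G$ of rational functions on $\mathcal C$. The moments have mean zero, so $1\notin G$.

For a divisor $D$, put $H^0(D)=\{f:\operatorname{div}f+D\ge0\}$. For a space $U$ of rational functions, let $\delta(U)$ be the pointwise minimum of the divisors of its nonzero members. Write $\delta(G)=D_0-D_\infty$, where $D_0$ and $D_\infty$ are effective with disjoint supports.

We claim that (F1) and (F2) each imply
$$\mathcal C\cong\mathbb P^1,\quad D_0\text{ is a single point }o,\quad H^0(D_1-o)\subset G\ \text{ for some } 0\le D_1\le D_\infty \text{ with }\deg D_1\ge2. \tag{A.5}$$

*Under (F1),* $r$ has degree one, so $\mathcal C\cong\mathbb P^1$. A point $y\in X$ is proportional to the vector of signed maximal minors of the $(k-1)\times k$ system $tf-h_f$ at $t=r(y)$. These minors have degree at most $k-1$ in $t$. Since $\dim G=k$, the space $G$ is a fixed rational function times all polynomials in $r$ of degree at most $k-1$.

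Hence $G=H^0(D_\infty-D_0)$ and $\deg(D_\infty-D_0)=k-1$. Because $1\notin G$, we have $D_0\neq0$. Because $r\in G$ has a single zero, $\deg D_0=1$. So (A.5) holds with $D_1=D_\infty$.

*Under (F2),* a nonzero $f\in W$ is both linear and a ratio $h/r$ of linear forms. If $y$ and $ty$ lie in $X$, with $t\ne0$ and $r(y)f(y)\neq0$, then $tf(y)=f(ty)=f(y)$, so $t=1$. The map $y\mapsto[y]$ is therefore birational onto a curve that spans $\mathbb P^{k-1}$, where $k\geq3$.

We use the general position theorem (Arbarello et al., 1985, p. 109): a general hyperplane meets such an irreducible curve in as many distinct points as its degree, and any $k-1$ of them are independent. Since $m\le k-2$, it follows that, for general $y_1,\dots,y_m$,
$$\delta(U)=\delta(G)+y_1+\dots+y_m.$$
Write $\delta(\mathbb C+W)=-\Pi$. Then $0\le\Pi\le D_\infty$, and (A.4) gives
$$\operatorname{div}r=y_1+\dots+y_m-(D_\infty-\Pi-D_0).$$

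There are finitely many possible $\Pi$, so one of them occurs for a Zariski dense set of $m$-tuples. Membership in a linear equivalence class is a closed condition, so all effective divisors of degree $m$ are equivalent. Thus $\mathcal C\cong\mathbb P^1$. Put $D_1=D_\infty-\Pi$. Then $\deg(D_1-D_0)=m$, and the functions $r$ obtained from the dense set of tuples span $H^0(D_1-D_0)$. This space therefore lies in $G$. Again $D_0\neq0$ because $1\notin G$.

Let $G_2=G\cap H^0(D_\infty-2D_0)$. Then $rW\subset U\cap G_2$. General points impose independent conditions on $G_2$, so $\dim G_2\ge j+m=k-1$. It follows that
$$H^0(D_1-2D_0)=H^0(D_1-D_0)\cap G_2$$
has dimension at least $m\ge1$. On $\mathbb P^1$ its dimension is $\max(m+1-\deg D_0,0)$. Hence $\deg D_0=1$ and $\deg D_1=m+1\ge2$. This proves (A.5).

It remains to contradict (A.5). The space $G$ is invariant under complex conjugation, so $o$ is real. If $D_1$ contains a nonreal point $p$, put $D=p+\bar p$. In that case $H^0(p-o)$ and its conjugate span $H^0(D-o)$. Otherwise take any effective $D\le D_1$ of degree two.

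In both cases $H^0(D-o)$ is a conjugation-invariant plane in $G$, so it has a basis of real linear forms $f_1,f_2$. The functions $1,f_1,f_2$ span $H^0(D)$. Hence $(f_1,f_2)$ maps $\mathcal Y$ into a smooth real conic, which passes through the origin, the image of $o$.

A connected subset of an ellipse, parabola or hyperbola lies in one closed half-plane bounded by any given tangent line. Using the tangent at the origin, we obtain a nonzero real linear combination of the moments that is a.s. nonnegative. It has mean zero and so vanishes a.s., contradicting the nonsingularity of $\Omega$. This proves (A.3) and the lemma. ∎

## Appendix B. Proofs of the main results

Let $b(Z)$ be a centered truncation of $g(Z,\theta_o)$, at a level high enough that $\mathbb E[g(Z,\theta_o)b']$ is invertible. For $\theta$ near $\theta_o$, define
$$dP_\theta/dP_o=1+t(\theta)'b,\qquad t(\theta)=-\mathbb E[gb']^{-1}\mathbb E[g]. \tag{B.1}$$
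Then $t$ is continuous, $t(\theta_o)=0$, and $P_\theta\in\mathcal M_\theta$. The components of $g(Z,\theta)$ remain linearly independent near $\theta_o$, so $\Omega$ is nonsingular on $\mathcal M_\theta$.

Fix $P\in\mathcal M_\theta$. Let $\mathcal V$ be the finite-dimensional image of $\mathcal U$ under
$$u\mapsto(\mathbb E_P[ugg'],\ \mathbb E_P[u\,\partial g/\partial\theta']).$$
We have $1\in\mathcal U$. For small $u\in\mathcal U$, the normalization of $(1+u)P$ is a member of $\mathcal M_\theta$ near $P$. A homogeneous polynomial identity in $(\Omega,\Gamma)$ that holds near $P$ thus holds on an open subset of $\mathcal V$, and hence on $\mathcal V_{\mathbb C}$. The projection $\mathcal V\to\mathcal L$ is linear and onto. By Lemma 3.1, $\Delta=\det\Omega$ is irreducible on $\mathcal V_{\mathbb C}$.

**Lemma B.1.** *Let $v$ and $w$ be polynomial maps from $\mathcal V_{\mathbb C}$ to $\mathbb C^k$. If $\Delta$ is irreducible and divides $v'\operatorname{adj}(\Omega)w$, then it divides every entry of $\operatorname{adj}(\Omega)v$ or every entry of $\operatorname{adj}(\Omega)w$.*

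**Proof.** Where $\Delta=0$, the adjugate is symmetric of rank at most one, so it equals $\nu\nu'$ for some $\nu\in\mathbb C^k$. At such points, for all $i$ and $j$,
$$(\operatorname{adj}(\Omega)v)_i\,(\operatorname{adj}(\Omega)w)_j=\nu_i\nu_j\;v'\operatorname{adj}(\Omega)w=0.$$
By the Nullstellensatz, the prime $\Delta$ divides all these products. If it fails to divide some entry of the first vector, it divides every entry of the second. ∎

**Proof of Theorem 3.2.** Clearly (a) implies (b), and (c) implies (a) because $k>d$.

Assume (b), and let $\gamma_i$ be the $i$th column of $\Gamma$. Then $x'\operatorname{adj}(\Omega)\gamma_i=0$ on $\mathcal V_{\mathbb C}$. The vector $\operatorname{adj}(\Omega)x$ is nonzero and has degree $k-1$, so $\Delta$ does not divide it. By Lemma B.1, $\Delta$ divides $\operatorname{adj}(\Omega)\gamma_i$. Both are homogeneous of degree $k$, so the quotient $\Omega^{-1}\gamma_i$ is constant. This gives (c).

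Finally, $\Omega^{-1}\gamma_i=\lambda_i$ throughout $\mathcal M_\theta$ if and only if $\mathbb E_P[u(\partial_ig-gg'\lambda_i)]=0$ for all $u\in\mathcal U$. By (A.1) this is (3.2). So (c) and (d) are equivalent, column by column. ∎

**Proof of Theorem 3.3.** Differentiating (2.3) gives (3.2) with
$$K_i=(\partial_iM)M^{-1},\qquad \lambda_i=-(M')^{-1}\partial_ic.$$
This proves sufficiency and (3.3).

Conversely, structural redundancy gives (3.2) at every $\theta$ near $\theta_o$. The coefficients are continuous in $\theta$, because $\lambda_i(\theta)$ is a column of $\Lambda(P_\theta,\theta)$ and
$$K_i(\theta)=\mathbb E[(\partial_ig-gg'\lambda_i)b']\,\mathbb E[gb']^{-1}.$$
Using a countable dense set of $\theta$ and continuity, we see that (3.2) holds for all $\theta$ at once, outside a single null set.

Put $h=g(Z,\theta_o)$, fix $\theta$, and let $y(s)=g(Z,\theta_o+s(\theta-\theta_o))$ for $s\in[0,1]$. Then
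$$\dot y=K(s)y+(\lambda(s)'y)\,y,\qquad y(0)=h,$$
with continuous nonrandom $K$ and $\lambda$. Define nonrandom $M$ and $c$ by
$$\dot M=KM,\quad M(0)=I,\qquad \dot c=-M'\lambda,\quad c(0)=0.$$
The matrix $M(s)$ is invertible. Let $w(s)=\exp(-\int_0^s\lambda'y)>0$. The derivative of $wy$ is $Kwy$, so $wy=Mh$. Then $\dot w=-\lambda'Mh$, so $w=1+c'h$. Setting $s=1$ gives (2.3).

It remains to show that $M(\theta)$ and $c(\theta)$ are continuously differentiable. They solve the linear equations
$$Mh(z)-g(z,\theta)h(z)'c=g(z,\theta)$$
for all $z$ outside the null set. At $\theta_o$ the homogeneous system has only the zero solution: taking expectations gives $\mathbb E[hh']c=0$, so $c=0$ and then $M=0$. Finitely many of the equations therefore have full column rank at $\theta_o$, and hence near $\theta_o$. Cramer's rule gives the required smoothness. ∎

**Proof of Corollary 3.4.** For each $\ell$, the set $\{P:e_\ell'\Lambda(P,\theta_o)=0\}$ is closed. It has empty interior by the equivalence of (b) and (d) in Theorem 3.2. There are finitely many such sets. ∎

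**Proof of the claim in Remark 3.4.** By Step 1 of Appendix A, $\mathcal L$ is the direct sum of the spaces for the separate blocks, and each block determinant $\Delta_a$ is irreducible. These determinants involve disjoint variables, so they are coprime. Let $\gamma_i^a$ be block $a$ of $\gamma_i$. Clearing denominators in
$$\sum_a (x^a)'\operatorname{adj}(\Omega_a)\gamma_i^a/\Delta_a=0$$
shows that $\Delta_a$ divides the $a$th numerator. If $x^a\ne0$, Lemma B.1 applied to that block and the degree argument in the proof of Theorem 3.2 show that $\Omega_a^{-1}\gamma_i^a$ is constant. ∎

**Proof of Theorem 3.5.** Orthogonality gives $\gamma_i'\operatorname{adj}(\Omega)\gamma_j=0$ on $\mathcal V_{\mathbb C}$ for every $i$ in the first block and $j$ in the second. By Lemma B.1, at least one of $\Omega^{-1}\gamma_i$ and $\Omega^{-1}\gamma_j$ is constant. If some column of weights in one block is not constant, all columns in the other block are. After a possible interchange, (a) therefore holds.

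Given (a), we have $\gamma_i'\Omega^{-1}\gamma_j=\mathbb E_P[\lambda_i'\partial_jg]$. By (A.1), this vanishes on $\mathcal M_\theta$ if and only if (b) holds. ∎
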